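\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand\ZZ{\mathbb Z}
\newcommand\RR{\mathbb R}
\newcommand\sfX{\mathsf X}
\newcommand\sfY{\mathsf Y}
\newcommand\sfx{\mathsf x}
\newcommand\eps{\varepsilon}
\newcommand\Var{\operatorname{Var}}
\newcommand\dtv{d_{\rm TV}}

\begin{document}
\centerline{\large Gibbs conditioning by stopping independent increasing processes}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract}
Let $X_1,\dots,X_n$ be independent integer random variables with sum $S$, and let $\mu(\cdot|k)$ be their joint law given $S=k$. We ask whether there are independent increasing processes $X_i(s)$, with $X_i(0)=X_i$, whose state when their sum equals $k$ has law $\mu(\cdot|k)$. The processes may depend on $k$ and on all the laws. We construct them when the $X_i$ have P\'olya frequency laws, for instance Bernoulli, Poisson or geometric laws with arbitrary parameters. In particular, rejective sampling is an order sampling. For general log-concave laws, put $\sigma^2=\Var S$ and $b=1+\max_i(\Var X_i)^{1/2}$. If $|k-ES|\le\sigma$, we obtain $\mu(\cdot|k)$ up to a total variation error $Ce^{-c\sigma/b}$ on all $n$ coordinates, with absolute constants. The error is at most $Ce^{-c\sigma^2/(bD)}$ when the supports have length at most $D$. Stopping at an independent moving barrier treats the one-sided conditionings of the Gibbs conditioning principle.

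\section{Introduction}

Take independent log-concave variables $X_i$ on $\ZZ_+$, with laws $\nu_i$ and tilted laws $\nu_i^\lambda(x)\propto\lambda^x\nu_i(x)$. Cator and Ferrari \cite{CF} condition the sum of the first $n$ variables to exceed its mean under a tilt $\lambda^*>1$. Under a divergence condition, they prove that any fixed set of coordinates converges to the product of the $\nu_i^{\lambda^*}$. Their argument uses Efron's theorem \cite{Ef} to place the conditioned vector, asymptotically, between product measures with tilts slightly below and slightly above $\lambda^*$.

An increasing family of independent variables thus begins below the conditioned vector and ends above it. Can such a family pass \emph{through} the conditioned vector? If so, conditioning can be replaced by stopping: the coordinates grow without interacting, and we read them when their sum has the prescribed value.

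Theorem \ref{exact} gives a positive answer for P\'olya frequency laws, for every $n$ and every possible value of the sum. Theorem \ref{approx} gives a positive answer for all log-concave laws, up to an error exponentially small in $\sigma/b$, in the notation of the abstract. Both concern the whole vector.

A fixed tilt cannot describe the whole vector. For regular exponential families, Diaconis and Freedman \cite{DF} showed that it describes $o(n)$ coordinates and no more. Broniatowski and Caron \cite{BC} reach longer runs by updating the tilt after each coordinate, which makes the coordinates dependent. Exact representations by stopping are classical for Poisson laws, and for binomial or negative binomial laws with a common success parameter. The last case is the embedding of P\'olya's urn by Athreya and Karlin \cite{AK}. For general laws, Engen and Lilleg{\aa}rd \cite{EL} proposed to fix the random seeds and move the parameter until the sufficient statistic has the required value. This is not exact in general \cite{LTLE}, and Lindqvist and Taraldsen \cite{LT} correct it by reweighting; see also Awan and Cai \cite{AC}. For uniform variables on $\{0,1,2\}$ with sum $n$, the uncorrected method has error at least $c/\sqrt n$, whereas Theorem \ref{approx} gives $Ce^{-cn}$.

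For Bernoulli variables the conditioned law is H\'ajek's rejective sampling \cite{Ha}, and stopping is Ros\'en's order sampling \cite{Ro}. Moving the tilt produces Pareto sampling. Bondesson, Traat and Lundqvist \cite{BTL} compare it with rejective sampling, and remove the difference by a rejection step. For general unequal weights we know of no earlier exact representation, apart from the race of exponential clocks for samples of size $1$ or $n-1$.

The proofs start from the formula for the probability of visiting a configuration as a time integral, a form of which underlies \cite{BTL,LT}. We find a condition on the birth rates that makes the integrand an exact derivative (Lemma \ref{key}). This condition is a differential equation for the marginals, coupled through a single conditional probability. For P\'olya frequency laws it moves the zeros and poles of the generating functions along the real axis, and we solve it to the end. For log-concave laws we solve it until the level has been reached with overwhelming probability. We do not decide whether every log-concave family has an exact representation.

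Section \ref{s2} states the results. Section \ref{s3} deduces them from two propositions on the existence of suitable rates, and Section \ref{s4} constructs the rates.

\section{Conditioning by stopping}\label{s2}

Let $\sfX=(X_1,\dots,X_n)$ have independent coordinates with laws $\nu_i$ on $\ZZ$, and let $S$ be their sum. We always assume $P(S=k)>0$. The canonical measure is
\[
\mu(\cdot|k):=P(\sfX\in\cdot\,|\,S=k).
\]
The letters $c,C$ denote positive absolute constants, which may change from line to line.

A \emph{growth through} $(\nu_i)$ is a family of independent nondecreasing processes $X_i(s)$, $s\in\RR$, with the following properties. The process $X_i(\cdot)$ takes values in the support of $\nu_i$, the variable $X_i(0)$ has law $\nu_i$, and almost surely all jumps of $S(s):=\sum_iX_i(s)$ have size one. A growth visits at most one configuration with sum $k$. We call it the \emph{stopped vector} $\sfY$, and set $\sfY=\dagger$ if there is none. The probability of $\dagger$ counts in all total variation distances below.

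A law $\nu$ is log-concave if its support is an interval and $\nu(x)^2\ge\nu(x-1)\nu(x+1)$. A law on $\ZZ_+$ with $\nu(0)>0$ is a \emph{P\'olya frequency} (PF) law if all minors of the matrix $(\nu(x-y))_{x,y}$ are nonnegative. Log-concavity is the same requirement for minors of order two. By the theorem of Aissen, Schoenberg, Whitney and Edrei \cite{ASW,Ed}, the PF laws are exactly the laws of sums of countably many independent Bernoulli, Poisson and geometric variables with summable means. We use only this representation.

\begin{Theorem}[Exact representation]\label{exact}
Assume that, for each $i$, either $X_i$ or $-X_i$ has a PF law. For every $k$ with $P(S=k)>0$ there is a growth through $(\nu_i)$ whose stopped vector has law $\mu(\cdot|k)$.
\end{Theorem}

For log-concave laws write
\[
\sigma_i^2:=\Var X_i,\qquad \sigma^2:=\sum_i\sigma_i^2,\qquad b:=1+\max_i\sigma_i .
\]

\begin{Theorem}[Log-concave laws]\label{approx}
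Let the $\nu_i$ be log-concave, with $P(S=k)>0$ and $|k-ES|\le\sigma$. There is a growth through $(\nu_i)$ such that
\begin{equation}\label{e1}
\dtv\bigl(\sfY,\mu(\cdot|k)\bigr)\le Ce^{-c\sigma/b}.
\end{equation}
If each $\nu_i$ is supported on an interval of length at most $D$, where $D\ge1$, there is a growth such that
\begin{equation}\label{e2}
\dtv\bigl(\sfY,\mu(\cdot|k)\bigr)\le Ce^{-c\sigma^2/(bD)}.
\end{equation}
\end{Theorem}

A common tilt does not change $\mu(\cdot|k)$, so the condition $|k-ES|\le\sigma$ only fixes the tilt at which the variances are computed. The bound \eqref{e1} tends to zero when the variance diverges and each variable carries a vanishing fraction of it. The local theorem of \cite{CF} does not need this last requirement.

The three conditionings of \cite{CF} are obtained by letting the level move.

\begin{Corollary}[Gibbs conditioning for the whole vector]\label{gcp}
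Let the $\nu_i$ be log-concave on $\ZZ_+$, and let $\lambda^*>0$ satisfy $E(\lambda^*)^{X_i}<\infty$ for all $i$. Compute $\sigma$, $b$ and the mean $R^*$ of the sum under the laws $\nu_i^{\lambda^*}$. Let $A$ be one of the events
\[
\{S>R^*\}\ \text{ with }\lambda^*>1,\qquad \{S<R^*\}\ \text{ with }\lambda^*<1,\qquad \{S=\lfloor R^*\rfloor\},
\]
and assume $P(A)>0$. There are a growth through $(\nu_i^{\lambda^*})$ and an independent nonincreasing process $K(s)$ such that the state $\sfY$ of the growth when $S(s)=K(s)$ satisfies
\[
\dtv\bigl(\sfY,P(\sfX\in\cdot\,|A)\bigr)\le Ce^{-c_*\sigma/b},
\]
where $c_*>0$ depends only on $\lambda^*$. If the $\nu_i$ are PF laws, the distance can be made zero.
\end{Corollary}

\begin{Corollary}[Rejective sampling is an order sampling]\label{order}
Let $w_1,\dots,w_n>0$ and $1\le k<n$. There are independent, almost surely distinct real random variables $T_1,\dots,T_n$, with laws depending on $(w_i)$ and $k$, such that the indices of the $k$ smallest form a given $k$-element set $I$ with probability proportional to $\prod_{i\in I}w_i$.
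\end{Corollary}

The proofs are at the end of Section \ref{s3}. An example shows why the tilted laws themselves do not suffice. For a law $u$ with mean $\rho$, and $x$ in its support, define the Stein kernel
\begin{equation}\label{stein}
\tau_u(x):=\frac1{u(x)}\sum_{y>x}(y-\rho)u(y)=\frac1{u(x)}\sum_{y\le x}(\rho-y)u(y)\ \ge0 .
\end{equation}
Let $\nu$ be uniform on $\{0,1,2\}$, let $k=n$, and let each $X_i(s)$ have law $u_s=\nu^{\lambda}$ with $\lambda=e^s$. Since $\partial_sP(X_i(s)>x)=u_s(x)\tau_{u_s}(x)$, integrating over the time at which $\sfx$ is left gives
\[
\frac{P(\sfY=\sfx)}{\mu(\sfx|n)}=\int P(S(s)=n)\sum_i\tau_{u_s}(x_i)\,ds .
\]
A configuration with $N$ zeros has $n-2N$ ones and $N$ twos. Also $\tau_{u_s}(2)=0$ and $2\tau_{u_s}(1)-\tau_{u_s}(0)=3\lambda/(1+\lambda+\lambda^2)$. Hence the ratio is affine in $N$. Its slope has modulus at least $c/n$, by the local limit theorem on $|s|\le n^{-1/2}$. By Stirling's formula the atoms of $N$ under $\mu(\cdot|n)$ are at most $C/\sqrt n$. The total variation error is therefore at least $c/\sqrt n$.

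\section{Balanced birth processes}\label{s3}

\paragraph{The balance condition}
Consider a non-explosive Markov jump process $\sfX(s)$ on a countable set, defined on a time interval starting at $0$. Suppose that an integer function $S$ of the state increases by one at every jump. Let $R_s(\sfx)$ be the total jump rate from $\sfx$, assumed continuous in $s$, and put
\[
Q_s(\sfx):=P(\sfX(s)=\sfx),\qquad \pi_s:=P(S(s)=k),\qquad B_s:=P(S(s)<k).
\]
Assume that these functions are continuously differentiable and that $Q_s>0$ on the level $\{S=k\}$. On that level let $\mu_s:=Q_s/\pi_s$, and define
\[
\eta_s:=\frac{\pi_s}{\pi_s+B_s},\qquad \alpha_s:=1-\eta_s .
\]
We call the process \emph{balanced at $k$} if, for each $s$,
\begin{equation}\label{bal}
\partial_s\log Q_s(\sfx)+\eta_sR_s(\sfx)\quad\text{is the same for all $\sfx$ with }S(\sfx)=k .
\end{equation}

\begin{Lemma}[Hitting law]\label{key}
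If the process is balanced at $k$ and $S(\sfx)=k$, then
\[
P(\sfx\text{ is visited during }[0,s])=P(S(0)\le k)\,\mu_0(\sfx)-B_s\,\mu_s(\sfx).
\]
\end{Lemma}

\begin{proof}
Call the left side $H_s(\sfx)$. A visited state is either still occupied or has been left exactly once, so
\[
H_s(\sfx)=Q_s(\sfx)+\int_0^sR_t(\sfx)Q_t(\sfx)\,dt .
\]
Let $a_s$ be the common value in \eqref{bal}. Then $RQ=(aQ-\dot Q)/\eta$. Since $1/\eta-1=B/\pi$, we get $\dot H=-(B/\pi)\dot Q+aQ/\eta$. Hence
\[
\partial_s\bigl(H_s(\sfx)+B_s\mu_s(\sfx)\bigr)=\chi_sQ_s(\sfx),\qquad \chi_s:=\frac{a_s}{\eta_s}+\partial_s\frac{B_s}{\pi_s},
\]
where $\chi$ is continuous and does not depend on $\sfx$. On the other hand,
\[
\sum_{\sfx:\,S(\sfx)=k}\bigl(H_s(\sfx)+B_s\mu_s(\sfx)\bigr)=P(S(0)\le k\le S(s))+P(S(s)<k)=P(S(0)\le k).
\]
Integrating in time and then summing over $\sfx$ gives $\int_0^s\chi_t\pi_t\,dt=0$ for all $s$. So $\chi=0$, and $H_s+B_s\mu_s$ keeps its initial value $(\pi_0+B_0)\mu_0$.
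\end{proof}

\paragraph{Existence of balanced rates}
A birth process is here a Markov process on an interval of $\ZZ$ with jumps $+1$ and time dependent rates. The birth processes in the next two propositions stay in the supports of their initial laws. Both propositions are proven in Section \ref{s4}.

\begin{Proposition}\label{p1}
Let $(G_j)$ be countably many independent Bernoulli, Poisson or geometric variables with $\sum_jEG_j<\infty$. Let $e_j\in\{-1,1\}$ and $S=\sum_je_jG_j$, with $P(S=k)>0$. There are independent birth processes on an interval $[0,s_+)$, started from $(e_jG_j)$ and jointly balanced at $k$, such that $B_s\to0$ as $s\uparrow s_+$.
\end{Proposition}

\begin{Proposition}\label{p2}
Let the $\nu_i$ be log-concave with supports of length at most $D$, where $D\ge1$. Assume $P(S=k)>0$ and $|k-ES|\le2\sigma$. There are independent birth processes on an interval $[0,T]$, started from $(\nu_i)$ and jointly balanced at $k$, such that $B_T\le Ce^{-c\sigma^2/(bD)}$.
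\end{Proposition}

\begin{proof}[Proof of Theorem \ref{exact} and of \eqref{e2}]
The hypotheses of both propositions are preserved when all variables and $k$ change sign. For positive times, run the processes given by the proposition. For negative times, put $\sfX(-s):=-\sfX'(s)$, where $\sfX'$ is the process given by the proposition for the reflected data, started from $-\sfX(0)$ with fresh randomness. The coordinates remain independent.

A configuration $\sfx$ with sum $k$ is visited by both halves exactly when $\sfX(0)=\sfx$, which has probability $\pi_0\mu_0(\sfx)$. Moreover $P(S\le k)+P(S\ge k)-\pi_0=1$. So Lemma \ref{key} gives
\begin{equation}\label{glue}
P(\sfx\text{ is visited during }[-s',s])=\mu_0(\sfx)-B_s\mu_s(\sfx)-B'_{s'}\mu'_{s'}(-\sfx),
\end{equation}
where primes refer to the reflected process.

For \eqref{e2}, use Proposition \ref{p2} and freeze each half at its final time. By \eqref{glue} the total variation error is $B_T+B'_{T'}$.

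For Theorem \ref{exact}, write each $X_i$ as a sum of variables $e_jG_j$, using disjoint sets of indices, and use Proposition \ref{p1}. The last two terms of \eqref{glue} vanish in the limit. Thus the stopped family of components has the law of $(e_jG_j)$ given $S=k$. Add up the components of each $X_i$, and map the time interval increasingly onto $\RR$, fixing $0$.
\end{proof}

\begin{proof}[Proof of \eqref{e1}]
We truncate, using the one-dimensional Lemma \ref{one} and the normal approximation \eqref{be} below. We may assume that $\sigma/b$ is large, since otherwise the bound is trivial. After translations, each $\nu_i$ has a mode at $0$. With $\ell_i:=1+\sigma_i\le b$, the tail bound \eqref{tail} gives
\[
\delta:=\sum_iP(|X_i|>\sigma)\le16\sum_i\frac{\sigma_i^2}{\sigma^2}\Bigl(\frac\sigma{\ell_i}\Bigr)^2e^{-\sigma/(18\ell_i)}\le Ce^{-\sigma/(36b)} .
\]
Let $A$ be the event that $|X_i|\le\sigma$ for all $i$.

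Sums of independent log-concave variables are log-concave \cite{KG}. Lemma \ref{one} therefore bounds the atoms of $S-X_i$ by $C/\sigma$, and gives $E|S-ES|^3\le C\sigma^3$. By \eqref{be}, each of the intervals $ES\pm[\sigma,2\sigma]$ contains an atom of $S$ of size at least $c/\sigma$. By unimodality, $P(S=k)\ge c/\sigma$. It follows that $\mu(A^c|k)\le C\delta$.

Given $A$, the variables are independent and log-concave, with variances at most $2\sigma_i^2$ and supports of length at most $2\sigma$. By H\"older's inequality, their sum has mean $ES+O(\sigma\delta^{1/2})$ and variance $\sigma^2(1+O(\delta^{1/3}))$. So Proposition \ref{p2} applies with $D=2\sigma$. By \eqref{glue}, the truncated laws have a growth with error at most $Ce^{-c\sigma/b}$ relative to their canonical measure, which is $\mu(\cdot|k)$ conditioned on $A$.

Now draw $X_i(0)$ from $\nu_i$. If $|X_i(0)|\le\sigma$, continue it as in this growth, and otherwise keep it constant. This adds at most $\delta+\mu(A^c|k)\le C\delta$ to the error.
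\end{proof}

\begin{proof}[Proof of Corollary \ref{gcp}]
For the first event let $k=\lfloor R^*\rfloor+1$. Add to the tilted variables a coordinate $X_0=-G$, where $P(G=g)\propto(\lambda^*)^{-g}$ for $g\ge0$. On level $k$ of the enlarged system the powers of $\lambda^*$ cancel, and $(X_1,\dots,X_n)$ has law $P(\sfX\in\cdot\,|S\ge k)$. For the second event take $k=\lceil R^*\rceil-1$ and $X_0=G$, with $P(G=g)\propto(\lambda^*)^g$. For the third take $k=\lfloor R^*\rfloor$ and $X_0=0$.

Let $\sigma_0^2=\Var X_0$, which is bounded in terms of $\lambda^*$. The enlarged system has parameters $\tilde\sigma\ge\sigma$ and $\tilde b\le(1+\sigma_0)b$. Its mean is within $1+|EX_0|\le1+\sigma_0\le\tilde b$ of $k$. If $\tilde\sigma<\tilde b$ the claimed bound is trivial. Otherwise apply Theorem \ref{approx} and put $K(s)=k-X_0(s)$. In the PF case apply Theorem \ref{exact} instead, since tilting preserves each of the three families of components.
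\end{proof}

\begin{proof}[Proof of Corollary \ref{order}]
Apply Theorem \ref{exact} to Bernoulli variables with odds $w_i$. Let $T_i$ be the arctangent of the jump time of $X_i(\cdot)$. If that process is identically $0$, or identically $1$, take instead an independent uniform variable on $(2,3)$, or on $(-3,-2)$, respectively.
\end{proof}

\section{Construction of the rates}\label{s4}

\subsection{P\'olya frequency laws}

Give $G_j$ the type $\kappa_j=1,0,-1$ according as it is Bernoulli, Poisson or geometric. Its \emph{activity} $w_j$ is respectively its odds, its mean, or the ratio of consecutive probabilities. Constant variables can be removed by shifting $k$, so we assume $0<w_j<\infty$. Then $\sum_jw_j<\infty$ and
\[
m_j:=EG_j=\frac{w_j}{1+\kappa_jw_j}.
\]
The state space consists of the finitely supported sequences $(g_j)$ of possible values. Call $j$ \emph{positive} or \emph{negative} according to the sign $e_j$.

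Let the activities move by $\dot w_j/w_j=e_jv_j$, with continuous speeds $v_j\ge0$, bounded uniformly in $j$ on compact time intervals. These marginals are realized by the jumps
\begin{align*}
g&\to g+1\quad\text{at rate }(1-\kappa_jg)\,m_jv_j,&&j\text{ positive},\\
g&\to g-1\quad\text{at rate }g\,v_j/(1+\kappa_jw_j),&&j\text{ negative}.
\end{align*}
Indeed, the first line is a single clock, a Poisson process or a shifted Yule process, and the second is binomial thinning. Each preserves the corresponding family of laws and gives $\dot m_j=e_jv_jm_j/(1+\kappa_jw_j)$. The expected number of jumps up to time $s$ is $\sum_j|m_j(s)-m_j(0)|$, which is finite while the geometric activities stay below $1$.

We have $\partial_s\log Q_s=\sum_je_jv_j(g_j-m_j)$. Hence the expression in \eqref{bal} is affine in the configuration, and the coefficient of $e_jg_j$ is
\begin{equation}\label{coef}
v_j\,\frac{1+\alpha\kappa_jw_j}{1+\kappa_jw_j}\quad(j\text{ positive}),\qquad
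v_j\,\frac{\alpha+\kappa_jw_j}{1+\kappa_jw_j}\quad(j\text{ negative}).
\end{equation}
The process is balanced whenever these coefficients are all equal. Setting them equal to one gives
\begin{equation}\label{flow}
v_j=\frac{1+\kappa_jw_j}{1+\alpha\kappa_jw_j}\quad(j\text{ positive}),\qquad
v_j=\frac{1+\kappa_jw_j}{\alpha+\kappa_jw_j}\quad(j\text{ negative}),
\end{equation}
where $\alpha=P(S<k)/P(S\le k)<1$ is computed from the current activities. In other words, the nonzero roots and poles $\zeta$ of the generating functions all follow the equation $\dot\zeta=-\zeta(\zeta-1)/(\zeta-\alpha)$, which is of Loewner type. We must show that no pole meets $\alpha$ too early.

\begin{proof}[Proof of Proposition \ref{p1}]
If $B_0=0$, use constant processes. Assume $B_0>0$. Let $w^*$ be the largest activity of a negative geometric component, attained at $j_0$, and put $w^*=0$ if there is no such component. When $j_0$ exists, lack of memory gives
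\[
P(S<k)=(1-w^*)P(S+G_{j_0}<k)+w^*P(S\le k),
\]
that is,
\begin{equation}\label{gap}
\alpha-w^*=(1-w^*)\,\frac{P(S+G_{j_0}<k)}{P(S\le k)} .
\end{equation}
Suppose first that $P(S+G_{j_0}<k)=0$. Take $v_{j_0}=1$ and all other speeds zero. Then $\alpha=w_{j_0}$ at all times, all the coefficients \eqref{coef} vanish, and $B_s\le w_{j_0}(s)\to0$.

In every other case $\alpha>w^*$ initially. Write $w_j=w_j(0)\exp(e_jz_j)$. Let $O\subset\ell^\infty$ be the set of those $z$ for which all geometric activities are less than $1$ and $\alpha>w^*$. For any event $A$,
\[
|\partial P(A)/\partial z_j|=|\operatorname{Cov}(1_A,G_j)|\le m_j .
\]
The $m_j$ are locally dominated by a summable sequence. Thus probabilities of events are continuously differentiable in $z$, the set $O$ is open, and \eqref{flow} is a locally Lipschitz vector field on $O$.

Let $[0,s_+)$ be the maximal interval of existence for $\dot z=v$, $z(0)=0$. The resulting process is balanced. The negative geometric activities all solve the same scalar equation, so $j_0$ remains the index of the largest one.

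The function $B_s$ is nonincreasing. Suppose that $B_s\ge\delta>0$ throughout, so that also $\alpha\ge\delta$. Let $N$ be the sum of the $G_j(0)$ over the negative components. For a positive geometric component, $\delta\le P(G_j(s)<k+N)$ with $N$ independent of $G_j(s)$. Hence $w_j(s)\le1-\delta'$ for some $\delta'>0$ independent of $j$ and $s$. From \eqref{flow} we read that all speeds are at least $\delta'$. All speeds other than the negative geometric ones are at most $1/\delta$. A negative geometric speed is at most $2/\delta$ once $w_j\le\delta/2$.

If $s_+=\infty$, then $z_j\to\infty$ uniformly in $j$. So there is no positive geometric component, and $S(s)$ tends in probability to the supremum of its support, which is at least $k$. This contradicts $B_s\ge\delta$.

If $s_+<\infty$, the upper bounds on the speeds give $0\le z_j\le\log(2/\delta)+2s_+/\delta$ for all $j$. Each fixed configuration then has probability bounded away from zero on $[0,s_+)$. By \eqref{gap}, or by $\alpha\ge\delta$ when $j_0$ does not exist, $\alpha-w^*$ is bounded away from zero. So all speeds are uniformly bounded, and $z(s)$ converges in $\ell^\infty$ to a point of $O$. This contradicts maximality. Therefore $B_s\to0$.
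\end{proof}

\subsection{Perturbed log-concave laws}

For general laws the balanced rates need not preserve log-concavity. We therefore need estimates that survive a bounded perturbation.

\begin{Lemma}\label{one}
Let $\nu$ be log-concave with a mode at $0$ and variance $\sigma_\nu^2$, and let $\ell=1+\sigma_\nu$. Then
\begin{equation}\label{tail}
\nu(|x|>t)\le16(\sigma_\nu/\ell)^2e^{-t/(18\ell)},\qquad t\ge0.
\end{equation}
Let $u(x)\propto\nu(x)e^{\theta x-d(x)}$, with $|\theta|\le1/(36\ell)$ and $0\le d\le1$. Then
\begin{align}
u(x)&\le\frac C\ell e^{-|x|/(36\ell)},& \tau_u(x)&\le C\ell(\ell+|x|),\label{pt}\\
E_u\bigl[(\ell+|X|)^3;X\ne0\bigr]&\le C\ell\sigma_\nu^2,& \Var_uX&\ge c\sigma_\nu^2 .\label{mom}
\end{align}
\end{Lemma}

\begin{proof}
Let $M=\nu(0)$ and $L=\lceil2/M\rceil$. Chebyshev's inequality gives $M\ge3/(16\ell)$, so $L\le12\ell$. Unimodality gives $\nu(L)\le1/(L+1)\le M/2$. By log-concavity, $\nu(x+L)\le\nu(x)/2$ for all $x\ge0$, and symmetrically on the left. Summing,
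\[
\nu(|x|>t)\le2\cdot2^{-t/L}(1-M)\le2e^{-t/(18\ell)}(1-M).
\]
In particular $E_\nu|X|\le36\ell$. Also $\sigma_\nu\le CL$, which gives $M\le C/\ell$. For independent $X,X'$ with law $\nu$ we have $1-M\le P(X\ne X')\le2\sigma_\nu^2$. Hence $1-M\le8(\sigma_\nu/\ell)^2$, and \eqref{tail} follows.

The normalizing constant of $u$ is at least $e^{-2}$ by Jensen's inequality, and at most $C$ by \eqref{tail}. Thus
\[
c\,\nu(x)e^{-|x|/(36\ell)}\le u(x)\le C\,\nu(x)e^{|x|/(36\ell)} .
\]
With \eqref{tail}, this proves the first bound in \eqref{mom} and $|E_uX|\le C\ell$. For the second bound in \eqref{mom}, put $f=(|X|+|X'|)/(36\ell)$ and use the Cauchy--Schwarz inequality:
\[
4\sigma_\nu^4\le E\bigl[(X-X')^2e^{-f}\bigr]\,E\bigl[(X-X')^2e^{f}\bigr]\le C\,\Var_uX\cdot\sigma_\nu^2 .
\]

Finally, the halving property shows that $u(y)\le Ce^{-|y-x|/(36\ell)}u(x)$ whenever $x$ lies between $0$ and $y$. Taking $x=0$ gives the first bound in \eqref{pt}. The second follows by summation, using the first expression in \eqref{stein} for $x\ge0$ and the other for $x<0$.
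\end{proof}

Suppose now that every $\nu_i$ has a mode at $0$ and that $\sigma\ge2b$. Call a product law \emph{admissible} if its marginals are
\[
u_i(x)\propto\nu_i(x)e^{\theta x-d_i(x)},\qquad|\theta|\le1/(36b),\quad0\le d_i\le1 .
\]
By \eqref{mom}, under such a law $c\sigma^2\le\Var S\le C\sigma^2$, and the third absolute central moments add up to at most $Cb\sigma^2$. The Berry--Esseen inequality \cite[Chapter V]{Pe} then gives, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{be}
\sup_t\Bigl|P\Bigl(\frac{S-ES}{\sqrt{\Var S}}\le t\Bigr)-\Phi(t)\Bigr|\le C\,\frac{\sum_iE|X_i-EX_i|^3}{(\Var S)^{3/2}}\le\frac{Cb}\sigma .
\end{equation}
Every admissible law also satisfies
\begin{equation}\label{atom}
\max_jP(S=j)\le C/\sigma .
\end{equation}
To see this, let $\sigma_1$ be the largest of the $\sigma_i$. The variance of $S-X_1$ is at least $c\sigma^2$, so the same normal approximation shows that $S-X_1$ falls in any interval of length $b$ with probability at most $Cb/\sigma$. Sum this against the bound $u_1(x)\le(C/b)e^{-|x|/(36b)}$ from \eqref{pt}.

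\subsection{Balanced rates for bounded log-concave laws}

Let $q_i$ be a law with the same finite support as $\nu_i$. Compute $\eta$ and $\alpha$ from the product of the $q_i$, and assume $\alpha>0$. Let $u_i(x)\propto\alpha^xq_i(x)$, with mean $\rho_i$, and define the birth rates
\begin{equation}\label{rates}
r_i(x):=\tau_{u_i}(x)/\alpha .
\end{equation}
They vanish at the top of the support. By \eqref{stein},
\[
q_i(x-1)r_i(x-1)-\alpha\,q_i(x)r_i(x)=(x-\rho_i)q_i(x),
\]
where the first term is zero at the bottom of the support. So the forward equation $\dot q_i(x)=q_i(x-1)r_i(x-1)-q_i(x)r_i(x)$ reads
\begin{equation}\label{ode}
\partial_s\log q_i(x)+\eta\,r_i(x)=x-\rho_i .
\end{equation}
This is a smooth autonomous system on the product of the open simplices. A solution with $q_i(0)=\nu_i$ determines deterministic rates $r_i(s,x)$. Independent birth processes with these rates have marginals $q_i(s)$. Summing \eqref{ode} over $i$ shows that they are balanced at $k$. Integrating \eqref{ode} gives
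\begin{equation}\label{dist}
q_i(s,x)\propto\nu_i(x)e^{sx-d_i(s,x)},\qquad d_i(s,x):=\int_0^s\eta_t\,r_i(t,x)\,dt\ \ge0 .
\end{equation}
The point of the next proof is that $\eta$ is small. The distortion $d_i$ then stays bounded while the tilt carries the sum far beyond $k$.

\begin{proof}[Proof of Proposition \ref{p2}]
Translate so that each $\nu_i$ has a mode at $0$. Then $|x|\le D$ on the supports, and $b\le2D$. Let $\eps$ be a small absolute constant and put
\[
T:=\frac{\eps}{\sqrt{bD}},\qquad\gamma:=\frac{T^2}{\sqrt\eps},\qquad\ell_i:=1+\sigma_i .
\]
Until the last line, the constants $c,C$ do not depend on $\eps$. If $T\sigma<1/\eps$, constant processes satisfy the claim, with a large enough constant. So assume $T\sigma\ge1/\eps$. Then
\begin{equation}\label{small}
Tb\le2\eps,\qquad1/\sigma\le\eps T,\qquad b/\sigma\le2\eps^2,\qquad\gamma b\le2\sqrt\eps\,T .
\end{equation}
By \eqref{be}, $P(S<k)>0$, so the system \eqref{ode} is well defined.

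Consider a time $s\le T$ up to which the solution exists and satisfies
\begin{equation}\label{boot}
d_i(s,x)\le\gamma\,\ell_i(\ell_i+|x|)\qquad\text{for all }i,x .
\end{equation}
Then $d_i\le3\gamma bD=3\eps^{3/2}\le1$. Write $P_\theta$ for the admissible law with these $d_i$ and tilt $\theta$. By \eqref{dist}, the law of $\sfX(s)$ is $P_s$.

\emph{Centering.} Under the law proportional to $\nu_ie^{-td_i}$, $0\le t\le1$, the derivative of the mean in $t$ is $-\operatorname{Cov}(X,d_i(X))$. By \eqref{boot},
\[
|d_i(X)-d_i(0)|\le\gamma\ell_i(\ell_i+|X|)\,1\{X\ne0\}.
\]
By \eqref{mom} and the Cauchy--Schwarz inequality, the covariance has modulus at most $C\gamma b\sigma_i^2$. So the mean of $S$ under $P_0$ is within $2\sigma+C\gamma b\sigma^2$ of $k$. The derivative of the mean in $\theta$ is the variance, which is at least $c\sigma^2$. Hence $S$ has mean exactly $k$ under some $P_{\theta_1}$ with
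\[
|\theta_1|\le C(1/\sigma+\gamma b)\le T/2 ,
\]
where we used \eqref{small}.

\emph{Bound on $\eta$.} Since $|s-\theta_1|\le2T$, the estimates \eqref{be}, \eqref{atom} and \eqref{small} give
\begin{align*}
\frac1{\eta_s}&=\sum_{j\ge0}e^{-(s-\theta_1)j}\,\frac{P_{\theta_1}(S=k-j)}{P_{\theta_1}(S=k)}\\
&\ge c\sigma\,P_{\theta_1}(k-1/T\le S\le k)\ \ge\ c\sigma\Bigl(\frac c{T\sigma}-\frac{Cb}\sigma\Bigr)\ \ge\ \frac cT .
\end{align*}

\emph{Continuation up to time $T$.} Thus $\eta_s\le CT$. For small $\eps$ it follows that $\alpha_s\ge1/2$ and $|s+\log\alpha_s|\le1/(36b)$. So the laws $u_i$ in \eqref{rates} satisfy the hypotheses of Lemma \ref{one}, and $r_i(s,x)\le C\ell_i(\ell_i+|x|)$. The same bounds hold at all earlier times. By \eqref{dist},
\[
d_i(s,x)\le CT^2\ell_i(\ell_i+|x|)\le\tfrac12\gamma\,\ell_i(\ell_i+|x|)
\]
for small $\eps$. By continuity, \eqref{boot} cannot fail before time $T$ while the solution exists. It also keeps the $q_i$ in a compact subset of the open simplices. So the solution exists on $[0,T]$ and satisfies \eqref{boot} there.

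\emph{The remaining mass.} Take $s=T$ and put $t=T-\theta_1\ge T/2$. Let $\Lambda$ be the logarithmic moment generating function of $S$ under $P_{\theta_1}$. Then $\Lambda'(0)=k$ and $\Lambda''\ge c\sigma^2$ on $[0,t]$. Therefore
\[
B_T=P_T(S<k)\le e^{tk-\Lambda(t)}\le e^{-c\sigma^2T^2}=e^{-c\eps^2\sigma^2/(bD)} .\qedhere
\]
\end{proof}

\end{document}
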